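# The Limits of Root Cause Analysis with Marginal Anomaly Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Root Cause Analysis (RCA) asks which causal mechanism of a system has failed when an anomaly is observed. Orchard et al. showed that, in a known polytree, this can be answered from the marginal anomaly scores of a single sample. Their guarantee corrects for testing all $n$ variables. It therefore needs scores of order $\log n$, whose estimation takes on the order of $n$ normal samples. In this paper, we determine how far the correction can be reduced when the mechanisms are monotone. For every polytree, the minimax probability that the target has score at least $s$ and the wrong variable is blamed is $\Theta(\min\{1,\sqrt{Re^{-s}}\})$, where $R$ is the register (Strahler) number of the tree. For bounded in-degree $R=O(\log n)$, so scores of order $\log\log n$ suffice. For strong anomalies, we show that $\Theta(R)$ normal samples are necessary and sufficient, even for methods that use the full joint data. Beyond polytrees, we prove that the worst-case score needed at treewidth $w$ is of order $\min\{2^{\Theta(w)}\log\log n,\ \log n\}$.

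## 1 Introduction

In a large system, many variables look unusual at any given moment. When an alarm is raised at a target variable, Root Cause Analysis (RCA) has to distinguish the variable whose mechanism failed both from its effects and from these coincidences. Often only one anomalous sample is available. Budhathoki et al. [2] address this problem given the structural causal model, while Li et al. [3] and Schkoda and Janzing [4] dispense with the graph in linear models.

Orchard et al. [1] show that, in a known polytree, marginal anomaly scores are enough. Their algorithm SMOOTH TRAVERSAL selects the variable with the largest score jump $\delta_{\max}$ from its parents. Under a condition called score typicality, it comes with the bound
$$p\le 1-(1-e^{-\delta_{\max}})^{n-1}\tag{1}$$
[1, Theorem 3.12]. The same correction appears in later tests of causal graphs [5]. It is costly because scores estimated from $k$ normal samples cannot exceed $\log(k+1)$, so Eq. (1) says little unless $k\gg n$. This saturation of scores has been observed in practice [1, 6].

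Two other lines of work are close to ours. Ikram et al. [7] connect RCA with interactive graph search and determine how many marginal invariance tests it requires in the worst case. For bounded degree the number is logarithmic in $n$. Those tests compare the normal and anomalous distributions, and a lower bound on their number does not constrain a method that reads every score. Alon et al. [8] ask which of $n$ players has deviated from a *known* strategy profile when an event of probability $\varepsilon$ occurs. They achieve error $2\sqrt{(n-1)\varepsilon}$ and show that the square root is needed. We adopt their error criterion, but our mechanisms are unknown.

### 1.1 Our contributions

We identify the correction that RCA with monotone mechanisms requires. Section 2 gives the setting. In Section 3 we first show that $n$ can be replaced by the *register number* $R$ of the polytree, which equals 1 for a chain and is at most $1+\log_2n$ for in-degree two. A traversal that visits parents in a suitable order needs a target score of only $\log R+O(1)$. SMOOTH TRAVERSAL needs $\log n-O(1)$ on every polytree.

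Our main result is a matching lower bound, which holds for each individual polytree with a universal constant. We then show that $R$ also determines how many normal samples any method needs. Finally, we leave polytrees. Scores of order $\log\log n$ still suffice at bounded treewidth, and we construct graphs of in-degree two on which the required score grows exponentially with the treewidth, until it reaches order $\log n$.

The register number comes from the evaluation of arithmetic expressions [9, 10]. Our lower bounds compare two merging paths, an idea also used by Huynh and Nordström [11] for pebbling search problems. To our knowledge, neither has been connected with the statistical limits of RCA.

## 2 Preliminaries

Real variables $(X_v)_{v\in V}$ are related by a known causal DAG $G$ with $n\ge2$ nodes and a target $t$. In the normal regime,
$$X_v=f_v(PA_v,N_v),$$
where $PA_v$ denotes the parents of $v$ and the $N_v$ are independent real noise variables. The anomalous sample $\tilde X$ is generated by the same equations, except that the mechanism of one unknown *root cause* $r$ is replaced by an arbitrary conditional distribution given $PA_r$. We make two assumptions on the normal regime.

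1. **Continuity:** no $X_v$ has an atom.
2. **Monotonicity:** every $f_v$ is non-decreasing in each argument. Equivalently, every causal conditional is stochastically increasing in the parents.

Monotone mechanisms are the example given in [1] in which bivariate score typicality holds at every observation. As in [1], we do not assume faithfulness. All our constructions have conditional densities.

We take every node other than $t$ to be an ancestor of $t$. This loses nothing: a root cause elsewhere does not affect the target, and in the lower bounds any further nodes can be independent noise. In a polytree (a DAG whose skeleton is a tree), every node other than $t$ then has exactly one child. A *source* is a node without parents. A *side parent* of a directed path is a parent of one of its nodes that is not itself on the path.

### 2.1 Anomaly scores and errors

We use the information-theoretic score of [1, 2] with the identity feature map,
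$$S_v(x):=-\log P(X_v\ge x).$$
This is a continuous non-decreasing function, and $S_v(X_v)$ is standard exponential. We write $S_v$ for the observed score $S_v(\tilde X_v)$.

**Definition 2.1 (Minimax error).** For $s>0$, the error of a possibly randomised rule $\hat r$ is
$$\sup\ \Pr(\hat r\ne r,\ S_t\ge s),$$
where the supremum is over all models on $G$ satisfying the assumptions, all root causes and all corrupted mechanisms.

- $\mathcal E(G,s)$ is the infimum of the error over rules that see all the scores $(S_v)_{v\in V}$.
- $\mathcal E_k(G,s)$ is the infimum over rules that instead see $\tilde X$ and $k$ independent normal samples.

In both cases the rule may depend on $G$ and $s$.

Proofs are collected in Appendix A.

## 3 Root cause analysis without correcting for every variable

We begin with what a large score at the target implies about the path that carried the anomaly. We then treat polytrees, first with exact scores and then with finitely many samples, and lastly turn to general DAGs.

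### 3.1 Anomalies along causal paths

For a set of nodes $Z$ and values $z=(z_v)_{v\in Z}$, let $X^z$ solve the normal equations with $X_v$ set to $z_v$ for $v\in Z$. Our basic tool is a version of the principle that weak anomalies rarely cause strong ones [1, 12].

**Lemma 3.1 (Scores of causes bound scores of effects).** In any DAG, for every node $y$ and every $a>0$,
$$P\big(S_y(X^z_y)\ge a\big)\le\exp\Big(\sum_{v\in Z}S_v(z_v)-a\Big).$$

In a polytree, the case where $Z$ is a single ancestor of $y$ is bivariate score typicality [1, Definition 3.1] for that pair. It controls a whole path at once, with no dependence on its length.

**Lemma 3.2 (Faded anomalies rarely recover).** Let $G$ be a polytree, and let $M$ be the smallest score on the path from $r$ to $t$, including its ends.

(a) For every $\theta$, $\Pr(M<\theta,\ S_t\ge s)\le e^{\theta-s}$.

(b) Say that an independent normal sample $X'$ *overtakes* $\tilde X$ if $X'_v\ge\tilde X_v$ at some node $v$ of the path. Then $\Pr(X'\text{ overtakes }\tilde X,\ S_t\ge s)\le e^{-s}$.

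Even for a cause-effect pair, the error cannot decay faster than $e^{-s/2}$. A cause with score $s/2$ may be a coincidence, or it may be a root cause whose effect was amplified by chance. The following is the two-player example of [8] in our setting.

**Lemma 3.3 (The square root is necessary).** For every $G$, $\mathcal E(G,s)\ge\frac12e^{-s/2}$.

### 3.2 Anomalies in polytrees

Lemma 3.2 suggests walking upstream from the target through anomalous nodes, as traversal methods do. The difficulty is that the true path may have on the order of $n$ side parents, some of which will be anomalous by chance. We deal with this by fixing which parent to prefer.

**Definition 3.4 (Register number).** Set $R(v)=1$ if $v$ is a source. Otherwise list the parents of $v$ as $u_1,u_2,\dots$, in a fixed order with $R(u_1)\ge R(u_2)\ge\cdots$, and set
$$R(v):=\max_i\,\big(R(u_i)+i-1\big).$$
The register number of the polytree is $R:=R(t)$.

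For in-degree two, this is the Strahler number. A chain has $R=1$. A chain with one extra source attached to each node has $R=2$, whatever its length. The complete $d$-ary tree of depth $h$ has $R=1+(d-1)h$.

The *rivals* of a node $r$ are its parents together with, for each edge $u\to v$ on the path from $r$ to $t$, the parents of $v$ listed before $u$.

**Lemma 3.5 (Properties of the register number).**

(a) Every node has at most $R$ rivals.

(b) If all in-degrees are at most $d$, where $d\ge2$, then $R\le1+(d-1)\log_dn$.

(c) There is a subtree $T$ containing $t$ in which every path from a source of $T$ to $t$ has exactly $R-1$ side parents in $T$.

> **Algorithm 1 (REGISTER TRAVERSAL)**
>
> **Require:** polytree $G$, target $t$, scores $(S_v)_{v\in V}$
>
> 1. Order the parents of every node as in Definition 3.4.
> 2. Flag each node with score at least $\frac12(S_t+\log R)-\log2$.
> 3. Set $v\leftarrow t$.
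> 4. While $v$ has a flagged parent, replace $v$ by its first flagged parent.
> 5. Return $v$.

The algorithm returns $r$ whenever the path from $r$ to $t$ is flagged and no rival of $r$ is flagged. Side parents that are not rivals can be arbitrarily anomalous without harm.

**Theorem 3.6 (Bound on the error of REGISTER TRAVERSAL).** In a polytree, the output $\hat r$ of Algorithm 1 satisfies, for every $s>0$,
$$\Pr(\hat r\ne r,\ S_t\ge s)\le4\sqrt{Re^{-s}}.$$

The algorithm has no tuning parameter. The proof uses monotonicity only through bivariate typicality between each node and the target, which is the kind of typicality used in the coarsening argument of [1, Section 3.4].

Eq. (1) and Theorem 3.6 are not directly comparable. The former assumes typicality between each node and its parent set, and it can remain informative when an anomaly fades before reaching the target. The two algorithms can, however, be compared under Definition 2.1.

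**Proposition 3.7 (SMOOTH TRAVERSAL needs scores of order $\log n$).** On every polytree, the error of SMOOTH TRAVERSAL is at least $1-\exp(-ne^{-s-1}/8)$.

### 3.3 A matching lower bound for every polytree

Algorithm 1 ignores most of the scores and keeps one bit of each of the others. Nonetheless, no rule improves on it by more than a constant factor.

**Theorem 3.8 (The register number determines the minimax error).** For every polytree and every $s>0$,
$$\frac1{64}\min\big\{1,\sqrt{Re^{-s}}\big\}\ \le\ \mathcal E(G,s)\ \le\ \min\big\{1,4\sqrt{Re^{-s}}\big\}.$$

For the lower bound, each node of the subtree in Lemma 3.5(c) secretly prefers one parent. The root cause sends a moderate anomaly along the preferred edges, and this anomaly becomes strong when it meets a second moderate anomaly. There are $R-1$ opportunities for such a meeting. When one occurs, changing a single preference exchanges the roles of the root cause and the coincidence without changing the likelihood.

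At any sufficiently small fixed error level, the score required at the target is therefore $\log R+O(1)$. On complete binary trees this is $\log\log n+O(1)$.

The factor $\sqrt R$ is entirely due to the mechanisms being unknown. If they were known, we could reveal the variables in topological order and blame the first one at which the conditional probability of $\{S_t\ge s\}$ under the normal model reaches $e^{-s/2}$. By the maximal inequality for martingales, this happens before $r$ with probability at most $e^{-s/2}$. If it has not happened at $r$, the target reaches score $s$ with probability at most $e^{-s/2}$. The error is thus at most $2e^{-s/2}$ on every graph.

### 3.4 Root cause analysis with few normal samples

In practice we are given normal samples, from which we could also try to learn the mechanisms. Orchard et al. argue that this is statistically ill-posed. For strong anomalies, the next theorem makes their argument precise: in the worst case, the joint data improve on the marginal ranks by at most a constant factor.

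**Theorem 3.9 (The register number determines the sample complexity).** For every polytree, $k\ge1$ and $s>0$,
$$\frac{R}{32(R+k)}\ \le\ \mathcal E_k(G,s)\ \le\ \frac R{k+1}+2\sqrt{Re^{-s}}.$$
If $s\ge2\log(k+1)$, then flagging exactly the nodes that exceed all $k$ normal values, in place of step 2 of Algorithm 1, gives error at most $(R+1)/(k+1)$. In this range, $\mathcal E_k(G,s)=\Theta(\min\{1,R/k\})$.

The flagged nodes are those whose estimated scores are tied at the maximum possible value. The register order is thus a rate-optimal way to break these ties.

For example, a polytree with $10^6$ nodes and in-degree two has $R\le20$. For $s\ge13$, 420 normal samples then give error below 5%. With estimated scores, the right-hand side of Eq. (1) cannot fall to 5% unless $k>10^7$.

### 3.5 Beyond polytrees: the role of treewidth

In a general DAG, an anomaly can split into weak ones that later recombine, so it need not leave a path of large scores. We therefore search over separators, using bisection in the spirit of [7].

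A *junction tree* of $G$ is a tree whose vertices, called bags, are subsets of $V$ with two properties. Each node lies together with its parents in some bag, and the bags containing any given node form a subtree. The *treewidth* of $G$ is the least $w$ for which all bags can have size at most $w+1$. This is the usual treewidth of the moral graph.

**Theorem 3.10 (Bound on the error in DAGs).** If $G$ has treewidth at most $w$, then
$$\mathcal E(G,s)\le\min\Big\{(w+2)(1+\log_2n)\,e^{-s/2^{w+1}},\ \ 2\sqrt{ne^{-s}}\Big\}.$$

The rule behind the first bound compares the scores in a bag with thresholds that double from one node to the next. The first node to meet its threshold indicates in which direction the root cause lies.

The exponential dependence on $w$ is necessary. A root cause can feed several parallel copies of a tree, each of which roughly doubles the score at the target while revealing nothing about where the anomaly started.

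**Theorem 3.11 (Scores can double without revealing the root cause).** For all integers $h\ge1$ and $J\ge0$, there is a DAG $G$ with in-degree at most two, treewidth at most $4J+3$ and fewer than $(J+1)2^{2h+1}$ nodes such that
$$\mathcal E(G,s)\ge\frac1{16}\qquad\text{whenever}\qquad s\le\min\{2^J\log(2h),\ h\log2\}.$$

Let $s^*(n,w)$ be the infimum of the $s$ for which $\mathcal E(G,s)\le1/20$ on every DAG with at most $n$ nodes and treewidth at most $w$.

**Corollary 3.12 (Score required at treewidth $w$).** There are universal constants $c,C>0$ such that, for $n\ge16$ and $w\ge3$,
$$c\min\{2^{w/4}\log\log n,\ \log n\}\ \le\ s^*(n,w)\ \le\ C\min\{2^{w}\log\log n,\ \log n\}.$$

Scores of order $\log\log n$ therefore suffice at every fixed treewidth. Scores of order $\log n$ are already necessary on some graphs of in-degree two and treewidth $O(\log\log n)$.

## 4 Conclusion

We have determined how strong an anomaly must be for its root cause to be found from marginal scores and a known graph, when the mechanisms are monotone. On polytrees the answer is governed by the register number, which also gives the number of normal samples needed for strong anomalies. On general DAGs, the worst case is governed by the treewidth.

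Our results are theoretical and concern a single root cause. We have not determined the constant multiplying $w$ in the exponent in Corollary 3.12, and the bounds of Theorem 3.9 need not match when $s<2\log(k+1)$. A characterisation of the error on each individual DAG also remains open.

## A Proofs

### A.1 Proof of Lemma 3.1

Harris's inequality [13, 14] states that increasing events $A_1,\dots,A_j$ of independent real random variables satisfy $P(\bigcap_iA_i)\ge\prod_iP(A_i)$.

The events $\{X_v\ge z_v\}$, for $v\in Z$, and $\{S_y(X_y^z)\ge a\}$ are increasing in the noise. If $X_v\ge z_v$ for all $v\in Z$, induction along a topological order gives $X_u\ge X_u^z$ for every $u$. Hence
$$e^{-a}=P\big(S_y(X_y)\ge a\big)\ge P\big(S_y(X^z_y)\ge a\big)\prod_{v\in Z}e^{-S_v(z_v)}.\qquad\square$$

### A.2 Proof of Lemma 3.2

Write the path as $r=v_0\to v_1\to\dots\to t$. For $i\ge1$, the value at $v_i$ is a function of the value at $v_{i-1}$, the noise at $v_i$, and the noise at the other parents of $v_i$ and their ancestors. In a polytree these groups of noise variables are disjoint for different $i$, and none of them influences $r$. The values along the path therefore form a Markov chain, with the same transitions in both regimes.

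Let $\phi_i(x)$ be the probability that the target has score at least $s$ when the chain is started from $x$ at $v_i$. It is non-decreasing in $x$, and Lemma 3.1 gives $\phi_i(x)\le e^{S_{v_i}(x)-s}$.

(a) Let $I$ be the first index with $S_{v_I}<\theta$, or $\infty$ if there is none. By the Markov property,
$$\Pr(I<\infty,\ S_t\ge s)=\sum_i\mathbb E\big[\mathbf 1_{\{I=i\}}\phi_i(\tilde X_{v_i})\big]\le e^{\theta-s}.$$

(b) Now let $I$ be the first index with $X'_{v_I}\ge\tilde X_{v_I}$. The two chains are independent, so
$$\begin{aligned}\Pr(I<\infty,\ S_t\ge s)&=\sum_i\mathbb E\big[\mathbf 1_{\{I=i\}}\phi_i(\tilde X_{v_i})\big]\le\sum_i\mathbb E\big[\mathbf 1_{\{I=i\}}\phi_i(X'_{v_i})\big]\\&=\Pr\big(I<\infty,\ S_t(X'_t)\ge s\big)\le e^{-s}.\qquad\square\end{aligned}$$

### A.3 Proof of Lemma 3.3

Let $u$ be a parent of $t$. In both of the following models, the variables other than $X_t$ are independent standard exponentials.

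In the first model, $X_t$ is a further independent standard exponential. The root cause is $t$, and it is corrupted by conditioning on $[s,\infty)$.

In the second, $X_t$ is drawn from the exponential distribution conditioned on $[s,\infty)$ with probability $e^{-s/2}\mathbf 1_{\{X_u\ge s/2\}}$, and conditioned on $[0,s)$ otherwise. The root cause is $u$, and it is corrupted by conditioning on $[s/2,\infty)$.

Both models are monotone with standard exponential marginals, so scores equal values. On $\{\tilde X_u\ge s/2,\ \tilde X_t\ge s\}$ the two anomalous distributions have the same density, with total mass $e^{-s/2}$. The errors of any rule in the two models therefore sum to at least $e^{-s/2}$. $\square$

### A.4 Proof of Lemma 3.5

(a) A node $r$ has at most $R(r)$ parents. If $u$ is the $i$-th parent of $v$, then the edge $u\to v$ contributes $i-1\le R(v)-R(u)$ rivals. Summing along the path gives at most $R(t)$.

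(b) We show by induction that the tree formed by $v$ and its ancestors has at least $d^{(R(v)-1)/(d-1)}$ sources. This is clear if $v$ is a source. Otherwise let $i$ attain the maximum defining $R(v)$. Each of $u_1,\dots,u_i$ has register number at least $R(v)-i+1$, so there are at least $i\,d^{(R(v)-i)/(d-1)}$ sources. Concavity of the logarithm gives $i\ge d^{(i-1)/(d-1)}$ for $1\le i\le d$, which completes the induction.

(c) We show by induction that, for $0\le m\le R(v)-1$, there is a subtree with sink $v$ in which each path from a source to $v$ has exactly $m$ side parents. For $m=0$, take $\{v\}$.

For $m\ge1$, let $i$ attain the maximum defining $R(v)$, and put $j=\min\{i,m+1\}$. Every $u\in\{u_1,\dots,u_j\}$ satisfies $0\le m-j+1\le R(u)-1$. Indeed, either $m-j+1=0$, or $j=i$ and $m-j+1\le R(v)-i\le R(u)-1$. Join to $v$ the subtrees of these $j$ parents with parameter $m-j+1$. $\square$

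### A.5 Proof of Theorem 3.6

Put $\theta(a)=\frac12(a+\log R)-\log2$. If the output is wrong, then either a rival of $r$ is flagged or $M<\theta(S_t)$.

Rivals are neither $r$ nor descendants of $r$, so their scores are standard exponential. On $\{S_t\ge s\}$, a flagged rival has score at least $\theta(s)$. By Lemma 3.5(a), this has probability at most $Re^{-\theta(s)}=2\sqrt{Re^{-s}}$.

For the second case, let $s_j=s+j\log4$ for $j\ge0$. By Lemma 3.2(a),
$$\Pr\big(M<\theta(S_t),\ s_j\le S_t<s_{j+1}\big)\le e^{\theta(s_{j+1})-s_j}=2^{-j}\sqrt{Re^{-s}}.$$
These terms sum to $2\sqrt{Re^{-s}}$. The same lemma shows that $\{M<\infty,\ S_t=\infty\}$ has probability zero. $\square$

### A.6 Proof of Proposition 3.7

Let all variables be independent standard exponentials. Let the root cause be $t$, with $\tilde X_t$ uniform on $[s,s+1]$. The jump at $t$ is then at most $s+1$.

The in-degrees of the other $n-1$ nodes sum to at most $n-2$, so at least $n/2$ of them have at most one parent. At least $n/4$ of these have distances to $t$ of the same parity. Their jumps depend on disjoint sets of variables and so are independent. Each jump is a standard exponential or the positive part of a difference of two, and exceeds $s+1$ with probability at least $e^{-s-1}/2$. If any of them does so, SMOOTH TRAVERSAL is wrong. $\square$

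### A.7 Proof of Theorem 3.8

The upper bound is Theorem 3.6. For $R=1$, the lower bound follows from Lemma 3.3. Suppose that $m:=R-1\ge1$, and put $\varepsilon=e^{-s}$. We prove that
$$\mathcal E(G,s)\ge\sqrt{m\varepsilon}/16\qquad\text{if }m\varepsilon\le1/16.\tag{2}$$
Since $m\ge R/2$, this gives the theorem in that range. Since $\mathcal E(G,s)$ is non-increasing in $s$, the case $m\varepsilon=1/16$ gives the bound $1/64$ for all smaller $s$.

**The models.** Let $q=\frac12\sqrt{\varepsilon/m}$, so that $q\ge2\varepsilon$ and $mq\le1/8$. Divide $[0,\infty)$ into the intervals $[0,-\log q)$, $[-\log q,s)$ and $[s,\infty)$, which we call levels 0, 1 and 2. Under the standard exponential distribution, they have probabilities $1-q$, $q-\varepsilon$ and $\varepsilon$. Every mechanism first selects a level and then draws from the exponential distribution conditioned on that level.

Take $T$ from Lemma 3.5(c). Nodes outside $T$ and sources of $T$ are independent standard exponentials. From now on, parents and sources refer to $T$.

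Let $\sigma$ assign a preferred parent $\sigma(v)$ to each non-source $v\in T$, and let $a_v$ be the number of its other parents. Along every path from a source to $t$, the $a_v$ sum to $m$. Call $v$ *supported* if one of these other parents has positive level. The level of $v$ is selected as follows.

| Level of $\sigma(v)$ | $v$ unsupported | $v$ supported |
|---|---|---|
| 0 | 0 | 0 |
| 1 | 1 | 2 |
| 2 | 1 with probability $\beta_v$, otherwise 2 | 2 |

Here, with $\pi_v=1-(1-q)^{a_v}\le a_vq\le1/8$,
$$\beta_v:=\frac{(q-\varepsilon)\pi_v}{\varepsilon(1-\pi_v)}\le\frac87\cdot\frac{a_vq^2}{\varepsilon}=\frac{2a_v}{7m}.\tag{3}$$

This mechanism is monotone. The parents of $v$ are independent, and by induction they are standard exponential. So $v$ has positive level with probability $q$, and has level 2 with probability
$$q\pi_v+\varepsilon(1-\pi_v)(1-\beta_v)=\varepsilon.$$
Thus all marginals are standard exponential for every $\sigma$, and scores equal values.

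The root cause $r(\sigma)$ is the source reached from $t$ by following preferred parents. Its corrupted mechanism always selects level 1. Choose $\sigma$ uniformly at random. The values within the levels carry no information about $\sigma$, so it suffices to consider randomised rules that see the levels.

**Ambiguous observations.** For distinct sources $a,b$, call the first common node of their paths to $t$ the *fork*. Let $A_{ab}=A_{ba}$ be the event that:

- the nodes of the two paths have level 1 before the fork, and level 2 from the fork onwards;
- all other parents of these nodes have level 0.

These events are disjoint for distinct pairs $\{a,b\}$, and each implies $S_t\ge s$.

Fix a level vector in $A_{ab}$, and a $\sigma$ with $r(\sigma)=a$ under which it has positive probability. A non-source of positive level has a preferred parent of positive level, so $\sigma$ points along the branch of $b$ before the fork. Changing the preference at the fork to that branch therefore gives a $\sigma'$ with $r(\sigma')=b$.

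The probability of the level vector is a product over nodes, and only the factors at $a$, $b$ and the fork can differ between $\sigma$ and $\sigma'$. The factor at the fork is 1 in both cases. The factors at $a$ and $b$ are $1$ and $q-\varepsilon$, in one order or the other. So the probabilities are equal. The change is reversible, and hence $a$ and $b$ are equally likely to be the root cause given any level vector in $A_{ab}$. Every rule therefore satisfies
$$\Pr(\hat r\ne r,\ S_t\ge s)\ \ge\ \frac12\Pr\Big(\bigcup_{b\ne r}A_{rb}\Big),\tag{4}$$
where both probabilities include the random choice of $\sigma$. The left-hand side is at most the worst-case error of the rule.

**Their probability.** Fix $\sigma$. Following preferences from the $m$ side parents of the path from $r$ to $t$ leads to $m$ distinct sources $b$. For each of them:

- $b$ has level 1 with probability $q-\varepsilon\ge q/2$.
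- The nodes on the two paths have at most $2m$ other parents. Their ancestral trees are disjoint and avoid $r$ and $b$. So, independently of $b$, they all have level 0 with probability at least $(1-q)^{2m}\ge3/4$.
- Given these events, the nodes before the fork have level 1 and the fork has level 2. By Eq. (3), level 2 persists to $t$ with probability at least $5/7$.

Thus $\Pr(A_{rb})\ge\frac q2\cdot\frac34\cdot\frac57\ge q/4$. By Eq. (4), the error is at least $mq/8=\sqrt{m\varepsilon}/16$, which proves Eq. (2). $\square$

### A.8 Proof of Theorem 3.9

**Upper bounds.** Fix an integer $1\le\ell\le k+1$, and flag $v$ if fewer than $\ell$ normal samples have a value of at least $\tilde X_v$ at $v$. By exchangeability, each rival is flagged with probability $\ell/(k+1)$.

If a node on the path from $r$ to $t$ is not flagged, then at least $\ell$ normal samples overtake $\tilde X$. By Lemma 3.2(b) and Markov's inequality, this occurs together with $S_t\ge s$ with probability at most $ke^{-s}/\ell$. The error of the traversal is therefore at most
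$$\frac{R\ell}{k+1}+\frac{ke^{-s}}\ell.$$
The choices $\ell=\lceil(k+1)/\sqrt{Re^s}\rceil$ and $\ell=1$ give the two stated bounds.

**Lower bound for $R\ge2$.** Each variable now has the form $X_v=L_v+U_v$, with a level $L_v\in\{0,1\}$ and independent $U_v$ uniform on $[0,1)$. Take $T$, $m$, $\sigma$ and $r(\sigma)$ as in Section A.7, and put
$$q=\frac1{4(m+k)},\qquad\varepsilon=\min\{q,e^{-s}\}.$$
Nodes outside $T$ have level 0. Non-sources of $T$ copy the level of their preferred parent. Sources have level 1 with probability $q$, except for $r(\sigma)$, which has level 1 with probability $\varepsilon$. The corruption sets $L_r=1$. Since $t$ has the same level as $r$, we have $S_t\ge s$ surely.

Let $A_{ab}$ be the event that:

- in the anomalous sample, the nodes on the paths from $a$ and $b$ to $t$ have level 1, and all their other parents have level 0;
- in every normal sample, the nodes on these paths have level 0.

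Change the preference at the fork as before. The two parents concerned agree in all $k+1$ samples, so the factors at the fork are unchanged. The factors at $a$ and $b$ have product $q(1-q)^k(1-\varepsilon)^k$ in both models. Hence Eq. (4) holds for every rule that sees all the data.

For each of the $m$ sources $b$ considered in Section A.7,
$$\Pr(A_{rb})\ge q(1-q)^{2m+2k}\ge q/2.$$
The error is therefore at least $mq/4=m/(16(m+k))\ge R/(32(R+k))$.

**Lower bound for $R=1$.** Let $u$ be the parent of $t$, and put $q=1/(4k)$ and $\varepsilon=\min\{q,e^{-s}\}$. All other nodes have level 0. In one model, $L_u$ and $L_t$ are independent with means $q$ and $\varepsilon$, and $r=t$. In the other, $L_t=L_u$ has mean $\varepsilon$, and $r=u$. In both, the corruption sets $L_r=1$.

Consider the event that both levels are 1 in the anomalous sample and 0 in every normal sample. It has probability at least $q/2$ in each model, and given this event the data have the same distribution in both. The error is therefore at least $q/4=1/(16k)$. $\square$

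### A.9 Proof of Theorem 3.10

Fix a topological order; $t$ comes last.

**The second bound.** Return the first node with score at least $\theta=(s+\log n)/2$, or $t$ if there is none. Some node before $r$ reaches this score with probability at most $ne^{-\theta}$. Choose $z$ with $S_r(z)=\theta$, and let $Z=\{r\}$. If $S_r<\theta$, then $\tilde X_t\le X_t^z$, so Lemma 3.1 gives $\Pr(S_r<\theta,\ S_t\ge s)\le e^{\theta-s}$. The two terms sum to $2\sqrt{ne^{-s}}$.

**Queries for the first bound.** Take a junction tree with bags of size at most $w+1$. Merging any bag that is contained in a neighbour leaves at most $n$ bags. Add $t$ to every bag. For each node, fix a *home* bag that contains it and its parents. Put $\theta=s/2^{w+1}$, and work on the event $S_t\ge s$.

To query a bag $B$, list its nodes in topological order as $y_1,y_2,\dots$ and select the first $y_i$ with $S_{y_i}\ge2^{i-1}\theta$. Such a node exists, because $t\in B$ and $|B|\le w+2$. If $B$ is the home of $y_i$, the answer is $y_i$. Otherwise, the answer is the component of the junction tree minus $B$ that contains the home of $y_i$.

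Call the query *bad* if $y_i\ne r$ and every directed path from $r$ to $y_i$ meets $Z=\{y_1,\dots,y_{i-1}\}$. This includes the cases where $r\in Z$ and where no such path exists.

For a bad query, $\tilde X_{y_i}$ is computed from the values on $Z$ and the noise using only normal mechanisms. Choose fixed values $z_j$ with $S_{y_j}(z_j)=2^{j-1}\theta$. Since $\tilde X_{y_j}<z_j$ for $j<i$, monotonicity gives $\tilde X_{y_i}\le X_{y_i}^z$. By Lemma 3.1, the probability of a bad query with a given index $i$ is at most
$$\exp\Big(\sum_{j<i}2^{j-1}\theta-2^{i-1}\theta\Big)=e^{-\theta}.$$
The query at a fixed bag is thus bad with probability at most $(w+2)e^{-\theta}$.

A query that is not bad gives a correct answer, meaning either $r$ or the component containing the home of $r$. This is clear if $y_i=r$. Otherwise, there is a directed path from $r$ to $y_i$ that avoids $Z$. Its nodes other than $y_i$ precede $y_i$, and so lie outside $B$. For each edge $u\to v$ of this path, $u$ belongs to the homes of both $u$ and $v$, but not to $B$. The bags containing $u$ form a subtree, so these two homes lie in the same component of the junction tree minus $B$. Hence so do the homes of $r$ and $y_i$.

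**The search.** Starting from the whole junction tree, repeatedly query a fixed centroid of the current subtree, that is, a bag whose removal leaves pieces of at most half the size. If the answer is a node, return it. Otherwise, intersect the current subtree with the answer. Return $t$ if nothing remains.

With correct answers, the search finds $r$ within $1+\log_2n$ queries, and the sequence of bags queried depends only on $r$. A union bound over this sequence proves the first bound. $\square$

### A.10 Proof of Theorem 3.11

As in Section A.8, each variable is a binary level plus independent uniform noise. We call a node *on* if its level is 1.

**The graph.** Take $J+1$ copies $T_0,\dots,T_J$ of the complete binary tree of depth $2h$, with edges directed towards the sink. The height of a node is its distance from the leaves of its copy. Let $F_0$ be the sink of $T_0$. For $1\le i\le J$:

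- give each leaf of $T_i$ two parents, namely $F_{i-1}$ and the corresponding leaf of $T_0$;
- add a node $F_i$ whose parents are $F_{i-1}$ and the sink of $T_i$.

The target is $F_J$. The in-degree is at most two, and there are $(J+1)(2^{2h+1}-1)+J$ nodes.

For each non-leaf $v$ of the binary tree, form a bag from all copies of $v$ and of its two parents, together with $F_0,\dots,F_J$. Joined as in the binary tree, these bags form a junction tree. Each has size at most $4(J+1)$.

**The mechanisms in $T_0$.** Put $q=1/(4h)$, and define $\varepsilon$ by $1-(1-\varepsilon)^{2^h}=q$. Then
$$\varepsilon\le-2^{-h}\log(1-q)\le2^{-h-1}.$$
Leaves are on independently with probability $\varepsilon$. A node of height $1,\dots,h$ is on exactly when at least one parent is. A node of height $h$ is therefore on with probability $q$; we call the $2^h$ leaves that feed it a *block*. Each higher node copies the level of a preferred parent $\sigma(v)$.

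The root cause $r$ is a leaf in the block reached from $F_0$ by following $\sigma$, and the corruption switches it on. Choose $(\sigma,r)$ uniformly among such pairs.

**The remaining mechanisms.** Let $p_i$ be the probability, in the normal regime, that $F_i$ is on given that $r$ is off. Then $p_0=(q-\varepsilon)/(1-\varepsilon)\le q$. For $i\ge1$:

- The copy of $r$ in $T_i$ is on exactly when $r$ is on or an independent coin of probability $p_{i-1}$ succeeds. The other leaves of $T_i$ copy $F_{i-1}$.
- Non-leaves on the path from the copy of $r$ to the sink of $T_i$ copy their parent on that path. Other non-leaves copy a fixed parent.
- $F_i$ is on exactly when both its parents are.

All mechanisms are monotone, and $p_i=p_{i-1}^2$. For $i\ge1$, every node of $T_i$ is on with probability $\varepsilon+(1-\varepsilon)p_{i-1}$, whether or not it lies on the distinguished path. No marginal distribution therefore depends on $(\sigma,r)$, and the scores are a fixed function of the anomalous sample.

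When $r$ is on, so are all the $F_i$ and all nodes of $T_1,\dots,T_J$. Thus only the levels in $T_0$ carry information about $(\sigma,r)$. Moreover, surely,
$$S_t\ge-\log\big(\varepsilon+q^{2^J}\big)\ge\min\{h\log2,\ 2^J\log(2h)\}.$$

**Ambiguous observations.** For leaves $a,b$ of $T_0$ in different blocks, let $A_{ab}$ be the event that the nodes on their paths to $F_0$ are on and all other parents of these nodes are off. Changing the preference at the fork, and the root cause from $a$ to $b$, preserves the probability of each level vector in $A_{ab}$. Indeed, in both models one of the two leaves is on by corruption and the other with probability $\varepsilon$. So Eq. (4) holds, with $b$ ranging over leaves outside the block of $r$.

Fix $(\sigma,r)$. There are $h$ possible forks, and following $\sigma$ from the side parent of each leads to one block. For each fork, the following events are independent:

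- exactly one leaf of that block is on, which has probability $2^h\varepsilon(1-\varepsilon)^{2^h-1}\ge q(1-q)$;
- no leaf other than $r$ is on in the block of $r$, which has probability at least $1-q$;
- the at most $2h-2$ other parents of height at least $h$ along the two paths are off, which has probability at least $(1-q)^{2h-2}$.

Together they imply $A_{rb}$ for some $b$ in that block. Hence $\Pr(\bigcup_bA_{rb})\ge hq(1-q)^{2h}\ge1/8$, and Eq. (4) gives error at least $1/16$. $\square$

### A.11 Proof of Corollary 3.12

By Theorem 3.10,
$$s^*(n,w)\le\min\big\{2^{w+1}\log\big(20(w+2)(1+\log_2n)\big),\ \log(1600n)\big\}.$$
If $w\le\log n$, the first term is $O(2^w\log\log n)$. If $w>\log n$, then $2^w\log\log n\ge\log n$ and the second term suffices.

For the lower bound, apply Theorem 3.11 with $h=\lfloor\frac14\log_2n\rfloor$ and $J=\min\{h,\lfloor(w-3)/4\rfloor\}$. The graph has treewidth at most $w$ and at most $(h+1)2^{2h+1}\le2^{4h}\le n$ nodes. Hence
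$$s^*(n,w)\ge\min\{2^J\log(2h),\ h\log2\}.$$
If $J=h$, the minimum is $h\log2$. Otherwise $2^J\ge2^{(w-6)/4}$. Since $h=\Theta(\log n)$ and $\log(2h)=\Theta(\log\log n)$ for $n\ge16$, the claim follows. $\square$
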